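\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rn}{\mathfrak{R}_n}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{The Minimax Regret of Filtered Poisson Process Bandits\\ with Arbitrary Search Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision-maker repeatedly chooses a detection profile from a known family, observes the correspondingly filtered realisation of a Poisson process with unknown bounded intensity, and earns the number of detected points. We determine the minimax regret, in the worst case over the known filtering function, for every family of profiles and up to logarithmic factors. No smoothness or finite dimension is assumed. The answer is a packing condition in which the metric is weighted by the coverage of the packing itself. Regular parametric families have regret $\tilde\Theta(\sqrt T)$, so the $T^{2/3}$ lower bound previously stated for a line segment does not hold. In $d\ge2$ dimensions the regret is $\tilde\Theta(T^{(d-1)/d})$ for regions below one Lipschitz surface and $\tilde\Theta(T^{d/(d+1)})$ for regions between two, although these families have metric entropy of the same order.
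\end{abstract}

\section{Introduction}

A searcher looking for randomly occurring events learns only about the places that are searched. Border patrols, wildlife surveys and inspection programmes all share this difficulty. They must decide where to direct their effort, and the same decision fixes the data on which later decisions will rest.

\citet{GS} model this situation as the filtered Poisson process bandit (FPPB). In each of $T$ rounds, events arise on $[0,1]$ from a Poisson process of unknown intensity. The decision-maker sweeps a segment $[0,y]$, detects each event in it with a known probability $\gamma(y)$, and sees where the detected events lie. They give an algorithm with regret $\tilde O(T^{2/3})$ and state a lower bound of the same order.

Most searches have a richer geometry. They cover regions of a plane, follow routes, combine several sensors, or spread effort unevenly. Each such option is a \emph{profile}, a function giving the chance of detection at each location. The general question is how the family of available profiles determines the cost of not knowing the intensity.

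In this paper we answer that question. Let $n=\lm T$, where $\lm$ bounds the intensity. Up to logarithmic factors, and apart from a floor of $\sqrt n$, the minimax regret is the largest $R$ for which some finite set $\HH$ of profiles, with average $q_\HH$, satisfies
\begin{equation}\label{eq:pack}
\int\min\Big\{|g-h|,\ \frac{\log|\HH|}{R}\,\frac{(g-h)^2}{q_\HH}\Big\}\ \ge\ \frac Rn
\qquad\text{for all distinct } g,h\in\HH .
\end{equation}
This is a packing condition, like those which govern rates of nonparametric estimation \citep{YB}. The new feature is the denominator $q_\HH$. A difference between two profiles counts for more if it lies where few members of $\HH$ look.

\subsection{Related Literature}

\citet{G20} allocate several searchers to a fixed grid of Poisson cells. \citet{G19} place sensors on sub-intervals of a continuum, prove a Bayesian regret bound of $\tilde O(T^{2/3})$, and note that no lower bound is available. \citet{MK} treat general sensing regions under a kernel assumption on the intensity. On a finite space with indicator profiles, our problem is a combinatorial semi-bandit. The tight bounds of \citet{Kv} for that problem concern the hardest action set of a given size, rather than each action set.

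The closest algorithms to ours combine elimination with experimental design. \citet{Du} use this approach for contextual bandits. \citet{KS} and \citet{Wa} replace the union bound with a Gaussian width in finite-dimensional linear and combinatorial bandits. For best arm identification in linear bandits, \citet{MXJ} prove that the Gaussian width is necessary for non-adaptive designs, and that adaptive policies can beat it by a polynomial factor. On a continuum the Gaussian width can be infinite while the regret is sublinear. The bound on the intensity then matters, and it produces the first term of the minimum in \eqref{eq:pack}.

The decision-estimation coefficient \citep{FKQR,Ch} gives upper and lower bounds for very general problems. These differ by a factor involving the entropy of the model or decision class. For the nonparametric families considered here that entropy is a power of $T$, so the bounds do not identify the exponent.

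Our proofs borrow several ideas. The upper bound uses Dudley's chaining. The passage from global to local packings is as in \citet{YB}. The inequality behind Lemma \ref{lem:cluster} is a form of entropic independence \citep{An}, and extracting a concentrated component at a small cost in entropy is in the spirit of \citet{Au} and \citet{El}. The use of convexity to turn a packing into linear functionals comes from work on the duality of entropy numbers \citep{BPST}. Lemma \ref{lem:hide} is an interactive version of the soft-covering argument \citep{HV}.

\subsection{Key Contributions and Structure}

Theorems \ref{thm:up} and \ref{thm:low} show that \eqref{eq:pack} determines the minimax regret for every family of profiles, in the worst case over the filtering function. The logarithmic factors involve $n$ only, and not the dimension or size of the family. To our knowledge this is the first such characterisation for Poisson process bandits. The main work is the lower bound, which must hold against adaptive policies and start from a packing with no product structure.

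Section \ref{sec:model} states the model and Section \ref{sec:alg} the algorithm. Sections \ref{sec:up} and \ref{sec:low} prove the two bounds. Section \ref{sec:ex} computes the rate for several families, including the original FPPB, and Section \ref{sec:disc} discusses the scope of the results.

\section{Model}\label{sec:model}

Let $(\mathcal X,\nu)$ be a standard Borel probability space. Integrals are with respect to $\nu$ unless another measure is shown. Let $\G$ be a nonempty family of measurable \emph{profiles} $g:\mathcal X\to[0,1]$, and let $\gamma:\G\to[0,1]$ be a \emph{filtering function}. The decision-maker knows $\nu$, $\G$, $\gamma$ and $\lm$. The intensity $\lambda:\mathcal X\to[0,\lm]$ is measurable and unknown.

In round $t\in[T]$ the decision-maker selects $G_t\in\G$, and a fresh Poisson process of intensity $\lambda$ is generated. An event at $x$ is detected with probability $\gamma(G_t)G_t(x)$, independently of the others. The locations of detected events are revealed and their number is the reward. The mean reward of $g$ is thus $\mu(g)=\gamma(g)\int g\lambda$. We define
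\[
Reg(T)=\E\sum_{t=1}^T\Big(\sup_{g\in\G}\mu(g)-\mu(G_t)\Big),\qquad
Reg^*(T)=\sup_{\gamma}\ \inf_{\text{policies}}\ \sup_{\lambda}\ Reg(T).
\]
So $Reg^*(T)$ is the best guarantee that depends on the geometry $\G$ and holds for every known filter. The original FPPB has $\G=\{\1_{[0,y]}:y\in[0,1]\}$.

Throughout, $n=\lm T$ and $L=\log n$. We assume $n\ge3$, $T\le n^2$ and $\lm\le\sqrt n$. For any fixed $\lm>0$ these hold once $T$ is large. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they are numbered.

For a weight function $w\ge0$, put
\[
\rho_w(u)=\int\frac{u^2}{\max\{|u|,w\}},\qquad 0/0=0 .
\]
The following inequalities hold pointwise for the integrands:
\begin{equation}\label{eq:rho}
\begin{gathered}
\rho_w(u+v)\le2\rho_w(u)+2\rho_w(v),\qquad \int|u|-\int w\le\rho_w(u)\le\int|u|,\\
\rho_w(u)\le a\rho_{w'}(u)\quad\text{if } w'\le aw \text{ and } a\ge1 .
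\end{gathered}
\end{equation}
The first follows because $z\mapsto\min\{\sqrt z,z/\sqrt w\}$ is increasing and subadditive.

A finite set $\HH\subseteq\G$ with $|\HH|\ge2$ is an \emph{$R$-packing} if it satisfies \eqref{eq:pack}. That is, $\rho_w(g-h)\ge R/n$ for distinct $g,h\in\HH$, where $w=Rq_\HH/\log|\HH|$ and $q_\HH=|\HH|^{-1}\sum_{g\in\HH}g$. Our complexity measure is
\[
\Rn=\sup\Big(\{\sqrt n\}\cup\{R>0:\G\text{ contains an $R$-packing}\}\Big)\ \le\ n .
\]
Using $(g-h)^2\le g+h$ in \eqref{eq:pack} and averaging over pairs shows that every $R$-packing satisfies
\begin{equation}\label{eq:size}
R^2\le 2n\log|\HH| .
\end{equation}

\section{Algorithm}\label{sec:alg}

The algorithm eliminates profiles in phases. Each phase sweeps only surviving profiles, and must estimate the rewards of all of them. In this section and the next, set
\[
D_0=\log(8n),\qquad R=\sqrt{D_0}\,\Rn>\Rn,\qquad \epsilon=R/n .
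\]
For a distribution $p$ on finitely many profiles, let $q_p$ be its mean profile. The following lemma, proved in Section \ref{sec:up}, supplies the sampling distributions.

\begin{lemma}\label{lem:design}
Let $\B\subseteq\G$ be finite and nonempty, and let $D\ge D_0$. There are a distribution $p$ on $\B$ and a map $\pi:\B\to\B$ taking at most $e^{3D}$ values, such that $\rho_{Rq_p/D}(g-\pi g)\le24\epsilon$ for all $g\in\B$.
\end{lemma}

\paragraph{Sweep plan.} Take a finite set $\B$ on which $0<\gamma_0\le\gamma\le2\gamma_0$, and an integer $m\ge1$. For $0\le j\le j_*=\lceil\log_2n\rceil$, let $(p_j,\pi_j)$ be given by Lemma \ref{lem:design} with $D=D_j=2^jD_0$. Let $p_{-1}$ maximise $\int\log(q_p+1/n)$ over distributions on $\B$, and put $q=\max_{-1\le j\le j_*}q_{p_j}$. Differentiating at $p_{-1}$ towards a point mass gives
\begin{equation}\label{eq:barrier}
\int\frac{g}{q+1/n}\le1\qquad\text{for all } g\in\B .
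\end{equation}
Draw $m$ profiles independently from each of $p_{-1},\dots,p_{j_*}$. Let $s$ be their sum and let $Z=\{s<mq/2\}$. By the Chernoff bound, $\PP(x\in Z)\le e^{-mq(x)/8}$. We may therefore fix a realisation with $\nu(Z\cap\{mq\ge8L\})\le1/n$, and we call it the \emph{plan} for $(\B,m)$. By \eqref{eq:barrier},
\begin{equation}\label{eq:Z}
\int_Zg\le 8L/m+2/n\qquad\text{for all } g\in\B .
\end{equation}

\paragraph{Estimator.} Sweep each profile $h$ of the plan, and retain each of its detections with probability $\gamma_0/\gamma(h)$. The retained points form a Poisson process $\Xi$ of intensity $\gamma_0s\lambda$. For $g\in\B$ let $u_0=\pi_0g$ and $u_j=\pi_jg-\pi_{j-1}g$ for $j\ge1$. With $w_j=Rq/D_j$, define
\begin{equation}\label{eq:est}
\tilde u_j=u_j\1\{|u_j|\le w_j\}\1_{Z^c},\qquad
\hat\mu(g)=\frac{\gamma(g)}{\gamma_0}\sum_{j=0}^{j_*}\sum_{x\in\Xi}\frac{\tilde u_j(x)}{s(x)} .
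\end{equation}

\paragraph{Initial set.} Any $\lceil e^n\rceil$ profiles at pairwise $L^1$ distance at least $2\epsilon$ would form an $R$-packing, by \eqref{eq:rho}. No such set exists. Hence there is a finite $\B_0\subseteq\{\gamma\ge1/n\}$ such that each $g$ with $\gamma(g)\ge1/n$ has some $h\in\B_0$ with $\int|g-h|\le2\epsilon$ and $|\gamma(g)-\gamma(h)|\le\epsilon$. If $\B_0$ is empty, every policy has regret at most $1$, so assume it is not.

\medskip
\noindent\textbf{Algorithm 1 (Chained Elimination).} For $k=0,1,\dots$, until $T$ rounds have elapsed:
\begin{enumerate}
\item Split $\B_k$ into groups according to the dyadic interval containing $\gamma(g)$.
\item For each group, carry out its plan with $m=2^k$ and compute \eqref{eq:est}.
\item Set $\B_{k+1}=\{g\in\B_k:\hat\mu(g)\ge\max_{\B_k}\hat\mu-2\zeta_k\}$, where $\zeta_k=C_1LR/2^k$ and $C_1$ is the constant of Lemma \ref{lem:est}.
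\end{enumerate}

\section{Upper Bound on Regret}\label{sec:up}

\begin{theorem}\label{thm:up}
For every $\G$, $\gamma$ and $\lambda$, Algorithm 1 satisfies $Reg(T)\le CL^{9/2}\,\Rn$.
\end{theorem}

We first prove Lemma \ref{lem:design}, then bound the estimation error, and finally sum over phases.

\begin{proof}[Proof of Lemma \ref{lem:design}]
Write $\rho^p=\rho_{Rq_p/D}$, and suppose the lemma fails. Then, for every $p$, a maximal subset of $\B$ with pairwise values $\rho^p>24\epsilon$ has more than $e^{3D}$ members. For each $\F\subseteq\B$ with $|\F|>e^{3D}$, put
\[
\varphi_\F(p)=\Big(\min_{g\ne h\in\F}\rho^p(g-h)-24\epsilon\Big)_+ .
\]
These functions are continuous by dominated convergence, and their sum is positive. By Brouwer's theorem, the map $p\mapsto\sum_\F\varphi_\F(p)\,\mathrm{Unif}(\F)/\sum_\F\varphi_\F(p)$ has a fixed point $p$. By \eqref{eq:rho}, a set $\{g:\rho^p(g-h)\le6\epsilon\}$ contains at most one member of each $\F$ in this mixture. Its $p$-mass is therefore at most $e^{-3D}$.

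Let $M=\lceil e^D\rceil$, and draw $2M$ profiles independently from $p$. Except with probability $2M^2e^{-3D}\le1/3$, all pairs have $\rho^p>6\epsilon$. Let $\bar q$ be the average of the draws and let $A=\{\bar q>2q_p\}$. Since $\bar q\1_A\le2|\bar q-q_p|$, we have $\E\int_A\bar q\le(2M)^{-1/2}\le\epsilon/4$. So some realisation has all pairs separated and $\int_A\bar q\le\epsilon/2$.

At least $M$ of these profiles have $\int_Ag\le\epsilon$. Let $\HH$ consist of $M$ of them. Then $\log|\HH|\ge D$, and $q_\HH\le2\bar q\le4q_p$ outside $A$. The left side of \eqref{eq:pack} is therefore at least $(6\epsilon-2\epsilon)/4=\epsilon$. Thus $\HH$ is an $R$-packing, which contradicts $R>\Rn$.
\end{proof}

\begin{lemma}\label{lem:est}
If $m\le T$, then with probability at least $1-n^{-3}$ the estimator \eqref{eq:est} satisfies $|\hat\mu(g)-\mu(g)|\le C_1LR/m$ for all $g\in\B$.
\end{lemma}

\begin{proof}
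For $j\ge1$, Lemma \ref{lem:design} and \eqref{eq:rho} give $\rho_{w_j}(u_j)\le2(24+48)\epsilon=144\epsilon$. For $j=0$, split the integral according to whether $q\ge1/n$. Then \eqref{eq:barrier} gives $\rho_{w_0}(u_0)\le2D_0/R+2/n\le4\epsilon$. Also $\int|g-\pi_{j_*}g|\le24\epsilon+\int w_{j_*}\le25\epsilon$. With \eqref{eq:Z}, we obtain
\[
\int\Big|g-\sum_j\tilde u_j\Big|\le\int_Zg+\int|g-\pi_{j_*}g|+\sum_j\rho_{w_j}(u_j)\le CL(1/m+\epsilon).
\]
Since $\lm\le R$ and $\lm\epsilon=R/T\le R/m$, the bias of $\hat\mu(g)$ is at most $CLR/m$.

Bernstein's inequality for Poisson processes states that if $|f|\le b$ and $\sum_{x\in\Xi}f(x)$ has variance at most $v$, then this sum is within $\sqrt{2vz}+bz$ of its mean with probability at least $1-2e^{-z}$. For $f=\tilde u_j/s$ we may take
\[
b=\frac{2R}{mD_j},\qquad v=\lm\frac{2R}{mD_j}\,144\epsilon\le\frac{288R^2}{m^2D_j}.
\]
With $z=9D_j$ the deviation is at most $CR/m$. As $g$ varies, $u_j$ takes at most $e^{6D_j}$ values. The total failure probability is thus at most $\sum_j2e^{-3D_j}\le n^{-3}$. Summing the $j_*+1$ deviations completes the proof.
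\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Comparing with the best member of $\B_0$ instead of $\G$ changes the regret by at most $3n\epsilon+1\le4R$. There are at most $CL$ groups, so a complete phase $k$ lasts between $2^k$ and $CL^22^k$ rounds. In particular there are at most $CL$ phases, and each completed phase has $2^k\le T$.

Except with probability $CL^2n^{-3}$, which contributes at most $C$ to the regret, all estimates satisfy Lemma \ref{lem:est}. The best member of $\B_0$ is then never eliminated, and each member of $\B_{k+1}$ has mean reward within $4\zeta_k$ of it. Each phase after the first therefore costs at most $CL^3R$. The first costs at most $CL^2\lm\le CL^2R$. The total is at most $CL^4R\le CL^{9/2}\Rn$.
\end{proof}

\section{Lower Bound on Regret}\label{sec:low}

Define
\[
\kappa=\sup_{g,h\in\G}\int\Big|g{\textstyle\int}h-h{\textstyle\int}g\Big|\in[0,1].
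\]
This does not depend on $T$. It vanishes only when all profiles are proportional, in which case there is nothing to learn. Call a filter \emph{nonincreasing} if $h\le g$ implies $\gamma(h)\ge\gamma(g)$, as in the original FPPB.

\begin{theorem}\label{thm:low}
There are absolute constants $c,C_0>0$ such that, for every $\G$,
\[
Reg^*(T)\ge c\,\kappa\,L^{-12}\,\Rn .
\]
The factor $\kappa$ can be omitted whenever $\Rn\ge C_0L^5\sqrt n$. Both statements remain true if only nonincreasing filters are allowed.
\end{theorem}

The usual argument makes one action better than the rest by perturbing the intensity in its favour. Here an adaptive policy may locate such a perturbation cheaply and then concentrate on it. We therefore superimpose $K$ perturbations, generated in the same way from $K$ random profiles. The filter makes available a long random list which contains just one of these profiles, and the others act as decoys. To tell which one is listed, a policy must learn the perturbations in detail.

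We prove the theorem from three lemmas, whose proofs follow it.

\subsection{Proof of Theorem \ref{thm:low}}

\paragraph{Two reductions.} Every filter $\gamma$ used below has finite support. Put $\tilde\gamma(h)=\max\{\gamma(g):g\ge h\}$, which is nonincreasing and at least $\gamma$. A sweep of $h$ under $\tilde\gamma$ can be simulated under $\gamma$, with no loss of reward, by sweeping a maximising $g$ and thinning. So $\tilde\gamma$ is at least as hard as $\gamma$, and we may ignore monotonicity.

Next, take $g,h\in\G$. Set $\gamma(g)=\int h$, $\gamma(h)=\int g$, and $\gamma=0$ elsewhere. Let $f=\gamma(g)g-\gamma(h)h$ and $\lambda_\pm=\frac{\lm}2(1\pm\frac{\sgn f}{2\sqrt n})$. As $\int f=0$, profile $g$ is best under $\lambda_+$ and $h$ is best under $\lambda_-$, by a margin of at least $\lm\int|f|/(4\sqrt n)$. Poisson processes with intensities $f_1,f_2$ have Kullback--Leibler divergence
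\begin{equation}\label{eq:kl}
\int\big(f_1\log(f_1/f_2)-f_1+f_2\big)\le\int(f_1-f_2)^2/f_2 .
\end{equation}
The divergence between the two laws of the whole history is therefore at most $1$, and Pinsker's inequality gives $Reg^*(T)\ge c\kappa\sqrt n$.

It remains to show $Reg^*(T)\ge cL^{-12}\Rn$ when $\Rn\ge C_0L^5\sqrt n$. We choose constants $c_1,c_2,C_2,c_3,c_4$ in this order, and $C_0$ last. Since $\Rn\le n$, a large $C_0$ also makes $n$ large.

\paragraph{Normalising the packing.} Fix an $R$-packing $\HH$ with $R\ge\Rn/2$. From now on
\[
\epsilon=R/n\ge n^{-1/2},\qquad D=\min\{\log|\HH|,2n\},\qquad w=\frac{Rq_\HH}{\log|\HH|}+\frac\epsilon2,\qquad\rho=\rho_w .
\]
Then
\begin{equation}\label{eq:norm}
D\ge\frac{R^2}{2n}\ge\frac{C_0^2L^{10}}8,\qquad q_\HH\le\frac{Dw}R,\qquad\rho(g-h)\ge\frac\epsilon4\quad\text{for distinct }g,h\in\HH .
\end{equation}
The first claim uses \eqref{eq:size}. For the last, points with $|g-h|\le\epsilon/2$ contribute at most $\epsilon/2$ to \eqref{eq:pack}, and elsewhere the added $\epsilon/2$ at most doubles the denominator of the integrand.

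At least half of the members of $\HH$ have $\int g/w\le2D/R$, and at most one has $\int g<\epsilon/2$. By dyadic pigeonholing there are $b>0$ and $\HH_1\subseteq\HH$ with $|\HH_1|\ge c|\HH|/L$ such that
\begin{equation}\label{eq:H1}
\int g/w\le2D/R,\qquad b\le\int g\le2b\qquad\text{for all }g\in\HH_1 .
\end{equation}

\paragraph{Clusters.} Give $\mathcal X\times[-1,1]$ the measure $\omega(dx,dz)=\min\{1,|z|/w(x)\}\,dz\,\nu(dx)$. For $u:\mathcal X\to[-1,1]$, let $\chi_u(x,z)$ indicate that $z$ lies between $0$ and $u(x)$. Note that $\int\chi_u\,d\omega\le\rho(u)$. For $\tau\in2^{\mathbb Z}$, put $\delta_\tau=\min\{1,\tau\}$ and
\[
\phi_\tau(u)=\sgn(u)\min\Big\{1,\Big(\frac{|u|}{\tau w}-1\Big)_+\Big\}
=\frac1{\tau w}\int_{\tau w<|z|\le2\tau w}\sgn(z)\,\chi_u\,dz .
\]
At each $x$ this is a nondecreasing function of $u(x)$, and it vanishes unless $|u|>\tau w$.

\begin{lemma}\label{lem:cluster}
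Let $\F\subseteq\HH$ have $\log|\F|\ge D/2$. There are $r=2^k\epsilon/4\le1$ with $k\ge0$ an integer, $\tau\in2^{\mathbb Z}\cap[1/n,n]$, a profile $h$, and a distribution $p$ on $\F$ with the following properties. For $g\sim p$, $u=g-h$ and $\beta=c_1D/(L^2r)$:
\begin{enumerate}
\item[(i)] $\rho(u)\le2r$ always;
\item[(ii)] $\delta_\tau\int\Cov_p(u,\phi_\tau(u))\ge cr/L$;
\item[(iii)] $\log\E_p\exp\big(\beta\int F\,(\chi_u-\E_p\chi_u)\,d\omega\big)\le\beta\int F^2\,\E_p\chi_u\,d\omega$ for every measurable $F$ with $|F|\le1$.
\end{enumerate}
\end{lemma}

We call $(h,p)$ a \emph{cluster} of type $(r,\tau)$. We now spread clusters evenly over $\HH_1$. Start with load zero on each member. While at least half of the members have load below $1$, apply Lemma \ref{lem:cluster} to those members, and add the largest multiple of $p$ that keeps all loads at most $1$. Each step fills a new member, so the process ends, with total load at least $|\HH_1|/2$.

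There are at most $CL^2$ types, so one type carries load at least $c|\HH|/L^3$. Fix this $(r,\tau)$ and write $\delta=\delta_\tau$, $\phi=\phi_\tau$. A \emph{random cluster} is one of this type, chosen with probability proportional to its multiple. A profile $g$ drawn from a random cluster satisfies
\begin{equation}\label{eq:spread}
\E g\le CL^3q_\HH\le CL^3Dw/R .
\end{equation}

\paragraph{Signals.} Where $|u|>\tau w$, the integrand of $\rho(u)$ is at least $\delta|u|$. So (i) gives
\begin{equation}\label{eq:big}
\delta\tau\int_{\{|u|>\tau w\}}w\ \le\ \delta\int_{\{|u|>\tau w\}}|u|\ \le\ 2r .
\end{equation}
Let $a(x)=\PP(|u(x)|>\tau w(x))$, over both the cluster and the profile. Then $0\le\E\Cov_p(u,\phi(u))\le a$, so the set $\{a\le1/n\}$ contributes at most $1/n$ on average to the left side of (ii). This is less than half of the right side. Hence, for some power of two $K\in[1,n]$, the set $S=\{1/(2K)<a\le1/K\}$ satisfies
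\begin{equation}\label{eq:S}
\delta\,\E\int_S\Cov_p(u,\phi(u))\ge\frac{cr}{L^2},\qquad\int_Sw\le2K\int aw\le\frac{4Kr}{\delta\tau}.
\end{equation}
Define the \emph{signal} of $g$, and the gain which $g$ receives from it, by
\[
\theta=\delta\big(\phi(u)-\E_p\phi(u)\big)\1_S,\qquad X=\int(g-q_p)\theta=\int(u-\E_pu)\theta .
\]
By \eqref{eq:S}, $\E X\ge cr/L^2$. For any $u'$ from the same cluster, \eqref{eq:big} gives
\[
\int|u'\theta|\le2\delta\int_{\{|u'|>\tau w\}}|u'|+\tau\int w|\theta|\le8r,
\]
so $|X|\le16r$. Therefore, for $\eta=c_2/L^2$ with $c_2$ small,
\begin{equation}\label{eq:gain}
\PP(X\ge40\eta r)\ge8\eta .
\end{equation}
Call a profile \emph{admissible} if $\int_Sg\le B$, where $B=C_2L^5KDr/(R\delta\tau)$. By \eqref{eq:spread}, \eqref{eq:S} and Markov's inequality, for $C_2$ large, $g$ is inadmissible with probability at most $\eta$.

\paragraph{The instance.} Draw $K$ independent random clusters $(h_j,p_j)$. Given these, draw $g_j\sim p_j$ independently, with corresponding $u_j,\theta_j,X_j$. Write $q_j=q_{p_j}$ and $a_j=\PP_{p_j}(|u|>\tau w)$, and let
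\[
Y=\1_S\sum_{j=1}^K\big(|\phi(u_j)|+a_j\big),\qquad W=20L .
\]
Then $\sum_j|\theta_j|\le\delta Y$. At each $x\in S$, the summands of $Y$ are independent, lie in $[0,2]$, and have mean at most $2/K$. Thus $\E e^{Y(x)}\le e^7$, and
\begin{equation}\label{eq:over}
\E\int(Y-W)_+\le e^{7-W}\le n^{-13}.
\end{equation}
The event $\mathcal E=\{\int(Y-W)_+\le n^{-6}\}$ therefore has probability at least $1-n^{-7}$.

\begin{lemma}\label{lem:cross}
Let $V\subseteq[K]$, $i\in[K]$ and $\Sigma=\sum_{j\in V}\theta_j$. Suppose that, given the clusters, $g$ has law $p_i$ and is independent of $(g_j)_{j\in V}$. Then
\[
\PP\Big(\mathcal E,\ \Big|\int q_i\Sigma\Big|>4\eta r\Big)\le n^{-3},\qquad
\PP\Big(\mathcal E,\ \Big|\int(g-q_i)\Sigma\Big|>6\eta r\Big)\le e^{-c_3D/L^8}.
\]
\end{lemma}

Let $\Theta$ be $\sum_j\theta_j$ clipped to $[-\delta W,\delta W]$. The intensity is
\[
\lambda=\frac{\lm}2(1+\alpha\Theta),\qquad\alpha=c_4L^{-8}\sqrt{\epsilon/r}.
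\]
For $c_4$ small we have $\alpha W\le1/2$, so $\lm/4\le\lambda\le\lm$.

Let $N=\lceil\exp(c_3D/(2L^8))\rceil$. By \eqref{eq:norm}, $N\ge n^{100}$. Form a list $(g_{j,i})_{j\le K,\,i\le N}$ as follows. Choose a position $(J,I)$ uniformly and \emph{plant} $g_{J,I}=g_J$. Draw every other entry $g_{j,i}$ afresh from $p_j$. Set $\gamma(g)=b/\int g\in[1/2,1]$ if $g$ is listed and admissible, and $\gamma(g)=0$ otherwise. An admissible listed profile then has mean reward
\[
\mu(g)=\frac{\lm}2\Big(b+\alpha\gamma(g)\int g\Theta\Big).
\]

Apply Lemma \ref{lem:cross} with $V=[K]$ to every $q_i$ and every unplanted entry, and with $V=[K]\setminus\{J\}$ to the planted entry. With \eqref{eq:gain}, this gives an event of probability at least
\[
8\eta-\eta-n^{-7}-Kn^{-3}-KNe^{-c_3D/L^8}\ge6\eta
\]
on which $\mathcal E$ and all these bounds hold, $g_J$ is admissible, and $X_J\ge40\eta r$. On $\mathcal E$, clipping changes each $\int g\sum_j\theta_j$ by at most $n^{-6}\le\eta r$. So on this event every unplanted entry has $\int g\Theta\le11\eta r$, whereas
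\[
\int g_J\Theta\ \ge\ X_J+\int q_J\sum_j\theta_j+\int(g_J-q_J)\sum_{j\ne J}\theta_j-\eta r\ \ge\ 29\eta r .
\]
Thus $g_J$ occurs only once in the list, and its mean reward exceeds that of every other profile by at least $\lm\alpha\eta r$.

Record each action of a policy as the first list position holding that profile, or as $0$ if the profile is unlisted.

\begin{lemma}\label{lem:hide}
For $c_4$ small, any policy, even one that is told the clusters and the list, selects position $(J,I)$ within $T$ rounds with probability at most $4\eta$.
\end{lemma}

So, whichever policy is used for each filter, with probability at least $2\eta$ every round loses at least $\lm\alpha\eta r$. The regret averaged over our finitely many instances is at least
\[
2\eta^2n\alpha r\ \ge\ cL^{-12}\,n\sqrt{\epsilon r}\ \ge\ cL^{-12}R ,
\]
and the theorem follows.\qed

\subsection{Proof of Lemma \ref{lem:cluster}}

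Let $M_k$ be the largest size of a subset of $\F$ with pairwise values $\rho\ge r_k=2^k\epsilon/4$. Then $M_0=|\F|$, and $M_k=1$ once $r_k>1$. So $M_k\ge e^{cD/L}M_{k+1}$ for some $k$ with $r=r_k\le1$. Every member of $\F$ is within $2r$ of some member of a largest $2r$-separated set. By pigeonholing, there are $h$ and an $r$-separated set $\F'\subseteq\F$ with $\log|\F'|\ge cD/L$ and $\rho(g-h)\le2r$ on $\F'$. Any distribution on $\F'$ satisfies (i).

Let $H_2$ be the binary entropy function. For $p$ on $\F'$, let $\Ent(p)$ be its Shannon entropy, and put
\[
\Phi(p)=\int H_2(\E_p\chi_u)\,d\omega .
\]
We have $H_2(y)\le(y+1/n)\log(en)$ on $[0,1]$, and $\omega$ has mass at most $2$. So $0\le\Phi\le CLr$. For $c_1$ small this gives $\beta\Phi\le\frac12\log|\F'|$. We take $p$ to maximise $\Ent(p)-\beta\Phi(p)$.

\emph{Property (iii).} Let $p'$ be supported within the support of $p$. The line through $p$ and $p'$ stays in the simplex on both sides of $p$. The objective is differentiable at $p$ along this line, since $\Phi$ is a finite weighted sum of binary entropies, and so its derivative there is zero. The remainders of $\Ent$ and $H_2$ after their linear terms are minus the corresponding relative entropies. Maximality of $p$ therefore gives
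\[
KL(p'\|p)\ \ge\ \beta\int kl(\E_{p'}\chi_u,\E_p\chi_u)\,d\omega ,
\]
where $kl$ is the Bernoulli relative entropy. Write $\bar\chi=\E_p\chi_u$. Applying the Gibbs variational formula twice,
\begin{align*}
\log\E_pe^{\beta\int F(\chi_u-\bar\chi)\,d\omega}
&=\max_{p'}\Big\{\beta\int F(\E_{p'}\chi_u-\bar\chi)\,d\omega-KL(p'\|p)\Big\}\\
&\le\beta\int\sup_y\big\{F(y-\bar\chi)-kl(y,\bar\chi)\big\}\,d\omega
=\beta\int\log\E_pe^{F(\chi_u-\bar\chi)}\,d\omega .
\end{align*}
Now (iii) follows from $e^z\le1+z+z^2$ for $|z|\le1$.

\emph{Property (ii).} Comparison with the uniform distribution gives $\Ent(p)\ge\frac12\log|\F'|$. If the largest atom of $p$ is $p_{\max}$, then $\Ent(p)\le\log2+(1-p_{\max})\log|\F'|$. Hence $p_{\max}\le3/4$, and two independent draws from $p$ differ with probability at least $1/4$.

Let $\psi=\sum_{\tau\in2^{\mathbb Z}}\delta_\tau\phi_\tau$. As a function of the value $u$, it has slope $\delta_\tau/(\tau w)\ge1/\max\{w,|u|\}$ on $\tau w<|u|<2\tau w$. Take $u,u'$ arising from distinct members of $\F'$, and put $M=\max\{w,|u|,|u'|\}$. Then
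\[
\Delta:=\int(u-u')\big(\psi(u)-\psi(u')\big)\ge\int\frac{(u-u')^2}M .
\]
Also $\int_{\{M>w\}}M\le\rho(u)+\rho(u')\le4r$. By Cauchy--Schwarz,
\[
r\le\rho(u-u')\le\int_{\{M=w\}}\frac{(u-u')^2}w+\int_{\{M>w\}}|u-u'|\le\Delta+2\sqrt{r\Delta},
\]
so $\Delta\ge r/6$. Averaging over two independent draws,
\[
\sum_\tau\delta_\tau\int\Cov_p(u,\phi_\tau(u))=\tfrac12\E\Delta\ge r/48 .
\]
Terms with $\tau>n$ vanish, because then $\tau w\ge1$. Terms with $\tau<1/n$ sum to at most $2/n\le r/96$. At most $CL$ terms remain, and one of them gives (ii).\qed

\subsection{Proof of Lemma \ref{lem:cross}}

Put $y=\eta r\ge4n^{-6}$ and condition on the clusters. We may assume $\int(\1_S\sum_ja_j-W)_+\le n^{-6}$, since otherwise $\mathcal E$ fails. We first show that a fixed function $f$ with $|f|\le2$ and $\frac\delta\tau\int f^2/w\le v$ satisfies
\begin{equation}\label{eq:conc}
\PP\Big(\mathcal E,\ \Big|\int f\Sigma\Big|>4y\Big)\le2\exp\Big(-\frac{\beta y^2}{2Wv}\Big)\le2\exp\Big(-\frac{cDr}{L^7v}\Big).
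\end{equation}

Let $\xi=y/(Wv)$ and $f_0=f\1\{\xi|f|\le\tau w\}$. On $\mathcal E$,
\[
\Big|\int(f-f_0)\Sigma\Big|\le\delta W\frac\xi\tau\int\frac{f^2}w+2n^{-6}\le2y .
\]
Next, $\xi\int f_0\theta_j=\int F\,(\chi_{u_j}-\E_{p_j}\chi_u)\,d\omega$, where
\[
F(x,z)=\frac{\xi\delta f_0\1_S\sgn(z)}{\tau w\min\{1,|z|/w\}}\,\1\{\tau w<|z|\le2\tau w\}.
\]
On the support of $F$ the minimum is at least $\delta$. Hence $|F|\le1$, and
\[
\sum_{j\in V}\int F^2\,\E_{p_j}\chi_u\,d\omega\le\xi^2\frac\delta\tau\int_S\frac{f_0^2}w\sum_ja_j\le\xi^2Wv+2\xi n^{-6}\le\tfrac32\xi y .
\]
By (iii), independence and Markov's inequality, $\PP(|\int f_0\Sigma|>2y)\le2e^{-\beta\xi y/2}$. This proves \eqref{eq:conc}.

For $f=q_i$ we may take $v=2D/R$, by \eqref{eq:H1}. The exponent then has size at least $cRr/L^7\ge cR^2/(nL^7)$, and \eqref{eq:norm} gives the first claim.

For the second claim, write $u=g-h_i=u^{\mathrm s}+u^{\mathrm b}$, where $u^{\mathrm s}$ is $u$ clipped to $[-\tau w,\tau w]$. Pointwise, $\frac\delta\tau(u^{\mathrm s})^2/w\le\min\{|u|,u^2/w\}$. Conditionally on $g$, we may therefore apply \eqref{eq:conc} to $f=u^{\mathrm s}-\E_{p_i}u^{\mathrm s}$ with $v=8r$.

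For the other part we use the randomness of $g$. Let $\Sigma'$ be $\Sigma$ clipped to $[-\delta W,\delta W]$. On $\mathcal E$, replacing $\Sigma$ by $\Sigma'$ changes $\int(u^{\mathrm b}-\E_{p_i}u^{\mathrm b})\Sigma$ by at most $y$. Condition on $\Sigma'$, let $\xi'=\eta/(4W^2)$, and apply (iii) with
\[
F=\pm\frac{\xi'\,\Sigma'\sgn(z)}{\min\{1,|z|/w\}}\,\1\{|z|>\tau w\}.
\]
Here $\int F\chi_u\,d\omega=\pm\xi'\int u^{\mathrm b}\Sigma'$ and $|F|\le\xi'W\le1$. Also $\int F^2\,\E_{p_i}\chi_u\,d\omega\le2r(\xi'W)^2=\xi'y/2$. Hence
\[
\PP\Big(\Big|\int(u^{\mathrm b}-\E_{p_i}u^{\mathrm b})\Sigma'\Big|>y\Big)\le2e^{-\beta\xi'y/2}\le2e^{-cD/L^8}.
\]
Since $g-q_i=u-\E_{p_i}u$, adding the two parts gives the second claim.\qed

\subsection{Proof of Lemma \ref{lem:hide}}

Let $\QQ$ be the law of the experiment in which nothing is planted. Under $\QQ$, the list is independent of $g_1,\dots,g_K$ given the clusters.

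Let $O$ be the record of selected positions and detected points. As reference measure for one round, take counting measure on the $KN+1$ positions times $\sum_{k\ge0}(\lm\nu)^{\otimes k}/k!$. Its $T$-fold product $\sigma$ has total mass $(KN+1)^Te^n$. A Poisson process with intensity $f\le\lm$ has density $e^{-\int f}\prod_x(f(x)/\lm)\le1$. Given the instance, $O$ therefore has $\sigma$-density $\Pi\ell$, with both factors at most $1$. The policy factor $\Pi$ does not depend on $\lambda$. The observation factor $\ell$ depends on the list only through the selected entries.

Fix $j$. Write $\ell(g)$ for the observation factor when $g_j=g$, and let $\bar\ell=\E_{g\sim p_j}\ell(g)$. Let $\ell_0$ be this factor for the intensity $\lambda^{-j}$ obtained by omitting $\theta_j$ before clipping. Put $\mathrm{KL}_j=\E_\QQ\log(\ell(g_j)/\ell_0)$.

\emph{Little is learnt about a typical signal.} We have $|\lambda-\lambda^{-j}|\le\lm\alpha|\theta_j|/2$ and $\lambda^{-j}\ge\lm/4$. By the chain rule and \eqref{eq:kl},
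\[
\mathrm{KL}_j\le\lm\alpha^2\,\E_\QQ\sum_{t=1}^T\gamma(G_t)\int G_t\theta_j^2 .
\]
Now $\sum_j\theta_j^2\le2\delta^2Y$. Every admissible $g$ has $\int gY\le WB+\int(Y-W)_+$, and other profiles have $\gamma=0$. Using \eqref{eq:over} and $\delta\le\tau$,
\begin{equation}\label{eq:info}
\frac1K\sum_j(\mathrm{KL}_j+1)\le\frac{2n\alpha^2\delta^2WB}K+2\le\frac{Cc_4^2D}{L^{10}}+2\le\frac{\eta\log N}8 ,
\end{equation}
for $c_4$ small and then $C_0$ large.

The negative part of $\log(\ell(g_j)/\ell_0)$ has $\QQ$-expectation at most $\E_\QQ[\ell_0/\ell(g_j)]\le1$. Also $\QQ(\bar\ell<N^{-1/8}\ell_0)\le N^{-1/8}$, because $\Pi\ell_0$ is a probability density. By Markov's inequality,
\begin{equation}\label{eq:trunc}
\QQ\big(\ell(g_j)>N^{1/4}\bar\ell\big)\le\frac{8(\mathrm{KL}_j+1)}{\log N}+N^{-1/8}.
\end{equation}

\emph{The unselected entries imitate a fresh draw.} Define $U(g)=(\ell(g)/\bar\ell)\1\{\ell(g)\le N^{1/4}\bar\ell\}$, with $U=0$ if $\bar\ell=0$, and let $\bar U=\E_{p_j}U\le1$. Under $\QQ$, the conditional law of $g_j$ given everything else is $p_j\ell/\bar\ell$. So $1-\E_\QQ\bar U$ equals the left side of \eqref{eq:trunc}.

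Let $\mathbb M$ be the product of $\sigma$ with the joint law of the clusters, the list and $(g_k)_{k\ne j}$ under $\QQ$. With respect to $\mathbb M$, these variables and $O$ have density $\Pi\bar\ell\le1$ under $\QQ$. In the planted experiment, given $(J,I)=(j,i)$, they have density $\Pi\ell(g_{j,i})$. Therefore
\begin{equation}\label{eq:miss}
\PP\big((J,I)\text{ is never selected}\mid J=j\big)\ \ge\ \E_\QQ\Big[\frac1N\sum_{i:\,(j,i)\text{ unselected}}U(g_{j,i})\Big].
\end{equation}

Under $\mathbb M$, fix $O$, the clusters, $(g_k)_{k\ne j}$ and the selected entries. This fixes the function $U$, which takes values in $[0,N^{1/4}]$. The unselected entries of row $j$ are still independent draws from $p_j$, and there are at least $N-T$ of them. By Hoeffding's inequality, the bracket in \eqref{eq:miss} is below $\bar U-T/N-\eta$ with conditional probability at most $e^{-2\eta^2\sqrt N}$. As $\QQ$ has density at most $1$, the $\QQ$-probability of this event is at most
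\[
(KN+1)^Te^ne^{-2\eta^2\sqrt N}\le\eta ,
\]
since $T\le n^2$, $K\le n$ and $N\ge n^{100}$.

The right side of \eqref{eq:miss} is thus at least $\E_\QQ\bar U-T/N-2\eta$. Averaging over $j$ and using \eqref{eq:info} and \eqref{eq:trunc}, the planted position is missed with probability at least $1-3\eta-N^{-1/8}-T/N\ge1-4\eta$.\qed

\section{Examples}\label{sec:ex}

In this section $\G$ and $\lm$ are fixed, and constants may depend on them. By Theorems \ref{thm:up} and \ref{thm:low}, $Reg^*(T)=\tilde\Theta(\Rn)$ whenever $\kappa>0$.

\begin{corollary}\label{cor:ent}
Let $H(\epsilon)$ be the logarithm of the $\epsilon$-packing number of $\G$ in $L^1(\nu)$. If $H(\epsilon)=O(\log(1/\epsilon))$ and $\kappa>0$, then $Reg^*(T)=\tilde\Theta(\sqrt T)$. If $H(\epsilon)=O(\epsilon^{-p})$, then $Reg^*(T)=\tilde O(T^{(p+1)/(p+2)})$.
\end{corollary}

\begin{proof}
An $R$-packing is $R/n$-separated in $L^1$, so \eqref{eq:size} gives $R^2\le2nH(R/n)$.
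\end{proof}

The first case covers unions of a bounded number of intervals, boxes or balls in the unit cube. In particular, the original FPPB has regret $\tilde O(\sqrt T)$ for every filter, so Theorem 2 of \citet{GS} cannot hold as stated. The proof of their Theorem 3 drops the factor $\gamma_{k-1}/(\gamma_{k-1}-\gamma_k)$. For a filter such as $e^{-y}$, this factor is of order $K$ on a grid of $K$ points.

The next result shows that $H$ alone does not determine the rate. Write $\mathrm{Lip}_d$ for the $1$-Lipschitz functions from $[0,1]^d$ to $[0,1]$.

\begin{corollary}
Let $\mathcal X=[0,1]^d$ with Lebesgue measure, where $d\ge2$.
\begin{enumerate}
\item[(a)] For indicators of regions $\{(x,y):y\le f(x)\}$ with $f\in\mathrm{Lip}_{d-1}$, we have $Reg^*(T)=\tilde\Theta(T^{(d-1)/d})$.
\item[(b)] For indicators of regions $\{(x,y):f_1(x)\le y\le f_2(x)\}$ with $f_1,f_2\in\mathrm{Lip}_{d-1}$, we have $Reg^*(T)=\tilde\Theta(T^{d/(d+1)})$.
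\item[(c)] For $\G=\mathrm{Lip}_d$, we have $Reg^*(T)=\tilde\Theta(T^{d/(d+1)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use two standard facts. The supremum-norm entropy of $\mathrm{Lip}_d$ at scale $\epsilon$ is $O(\epsilon^{-d})$ \citep{KT}. For large integers $k$, the Varshamov--Gilbert construction gives at least $\exp(ck^d)$ members of $\mathrm{Lip}_d$ with values in $[0,1/k]$, whose integrals and pairwise $L^1$ distances are at least $c/k$.

\emph{Lower bounds.} For (a), take the regions under these functions of $d-1$ variables, with $k=\lfloor n^{1/d}\rfloor$ and $R=ck^{d-1}$. Then $Rq_\HH/\log|\HH|\le1$, so the left side of \eqref{eq:pack} is the $L^1$ distance, which is at least $c/k\ge R/n$. For (b), place a copy of each such region in each of $k$ slabs of height $1/k$. Now $q_\HH\le1/k$ almost everywhere, and the same check works with $k=\lfloor n^{1/(d+1)}\rfloor$ and $R=ck^d$. For (c), use the functions of $d$ variables, with this $k$ and $R=c^2k^d$. The left side of \eqref{eq:pack} is at least $k\int(g-h)^2\ge c^2/k\ge R/n$.

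\emph{Upper bounds.} Part (b) is Corollary \ref{cor:ent} with $p=d-1$. For (a), let $\HH$ be an $R$-packing with $R\ge2\sqrt n$, and put $D=\log|\HH|\ge2$. For $f$ uniform in $\HH$, the variable $q_\HH(x,f(x))$ stochastically dominates a uniform variable on $[0,1]$. Hence $\int dx/\max\{q_\HH(x,f(x)),1/n\}$ has mean at most $1+L$, and is at most $4L$ for half of the members. Since $q_\HH(x,y)$ is nonincreasing in $y$, and $D/R\ge1/n$, any two members of this half satisfy
\[
R/n\le\|f-f'\|_\infty\min\{1,8LD/R\}.
\]
Some two of them have $\|f-f'\|_\infty\le CD^{-1/(d-1)}$. The first term of the minimum gives $D\le C(n/R)^{d-1}$. The second then gives $R^2/n\le CLD^{(d-2)/(d-1)}\le CL(n/R)^{d-2}$. Thus $R^d\le CLn^{d-1}$.

For (c), half of the members of a packing have $\int g/q_\HH\le2$. Any two of these satisfy $R/n\le\|g-h\|_\infty\min\{1,4D/R\}$. The same calculation applies with $d+1$ in place of $d$.
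\end{proof}

\section{Discussion}\label{sec:disc}

We have reduced the minimax regret of a filtered Poisson process bandit to a packing calculation. The examples show the role of overlap between profiles. In the plane, choosing how far to search from a baseline costs $\tilde\Theta(\sqrt T)$, because the competing regions observe one another. Choosing a corridor costs $\tilde\Theta(T^{2/3})$, because they need not.

The characterisation has limits. The lower bound concerns the worst filter, and the filters we construct are irregular. A particular filter can be easier: if $\gamma\equiv1$ and one profile dominates the rest, the regret is zero. We do not determine the rate for each fixed filter. We also make no claim of computational efficiency for Algorithm 1, and have not optimised the powers of $L$. Finally, our upper bound uses an intensity that is the same in every round, and time-varying intensities are not covered.

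\end{document}
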